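# Iterative List Shrinking: A Constant Number of Environments Suffices for Deep Nonlinear Mixing, Even without Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain generalization asks for a predictor that works in unseen environments after training on a few. In the standard Gaussian latent model, few environments suffice when the observations are linear in the latent features. For general smooth mixing, the known guarantees need a number linear in the spurious dimension $d_s$. We show that if the environments are randomly perturbed, then $O(1+\log p/\log d_s)$ of them suffice for every smooth class of invertible mixing functions with $p$ parameters, as long as $\log p$ is at most a small power of $d_s$. For deep networks of polynomial size this number is a constant. Under conditions on overlap and noise level, polynomially many samples also suffice. These results cannot follow from identifiability: in a class with $d_s^3$ parameters, the invariant predictor is not identifiable from fewer than $d_s/2$ environments, yet our algorithm learns it from 25. The algorithm keeps a list of candidates for the local shape of the mixing function, and each fresh environment divides the logarithm of the list size by about $\sqrt{d_s}$. The guarantees are statistical, and the algorithm is not computationally efficient.

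## 1 Introduction

A model trained in a few hospitals may be deployed in many. More data from a known hospital is cheap compared with access to a new one. The basic measure of a domain generalization algorithm is therefore its *environment complexity*: the number of training environments it needs to learn a predictor that ignores spurious features.

Rosenfeld et al. (2021) introduced a Gaussian latent model in which Invariant Risk Minimization (Arjovsky et al., 2019) needs a number of environments linear in $d_s$. Chen et al. (2021) perturbed the spurious covariances at random and showed that iterative feature matching needs only $O(\log d_s)$. Two environments suffice for a direct spectral method (Chen et al., 2021, Appendix C; Wang et al., 2022). These positive results assume linear mixing, and Chen et al. left the nonlinear case open.

There is a clear obstacle. The perturbation of one environment consists of about $d_s^2$ random numbers, and a deep network has many more parameters than that. The model class can therefore contain a wrong network that is tailored to the training environments and reproduces them exactly. We show that this happens for any number of environments below $d_s/2$ (Theorem 4.4).

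Our main result is that the obstacle can be overcome. The true network is fixed before the environments are perturbed, whereas a tailored one depends on the perturbations. An algorithm that uses the environments one after another can exploit this difference.

- For any smooth invertible class with $p$ parameters, $O(1+\log p/\log d_s)$ environments suffice to learn the optimal invariant predictor (Theorem 4.1). The weights are arbitrary, and the class needs no linear, sparse or algebraic structure.
- For networks of polynomial size, a constant number of overlapping environments and polynomially many samples suffice (Theorem 4.2).
- When all latent variables vary, the same method recovers them up to an affine map (Corollary 4.3).

The main idea concerns an environment that we never observe. Take a fresh environment and change the precision of one latent coordinate. In a local Taylor expansion, only a small fraction of the coefficients change unpredictably. A counting argument shows that these can be guessed with about a $1/d_s$ fraction of the bits needed to describe the network. A correct guess reveals that latent coordinate, and a few well-chosen coordinates determine all the others.

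### 1.1 Additional related works

**Nonlinear mixing.** For general diffeomorphisms, Kong et al. (2022) use $2d_s+1$ environments, and Li et al. (2023) use linearly many environment–label pairs. The results of Khemakhem et al. (2020) and Buchholz et al. (2023) for Gaussian latents also need at least linearly many environments. Fewer suffice for special mixing functions that are identifiable up to an affine map, such as piecewise affine maps (Kivva et al., 2022) and full-rank polynomials (Ahuja et al., 2024). Shrestha and Fu (2025) allow two domains, but assume that every event that depends on the changing features changes probability. All of these are identifiability results about exact distributions.

**Few environments.** Lee et al. (2026) give finite-sample guarantees with logarithmically many environments under linear mixing. Montagna and Locatello (2026) use three environments when the observed variables themselves follow an acyclic causal model. The preprint arXiv:2612.07642 obtains a logarithmic count under nonlinear mixing from paired observations. We know of no earlier sublinear bound for general smooth networks in the model studied here.

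**Techniques.** Spending fresh environments in successive rounds is the idea of Chen et al. (2021). Our last stage is a local version of the spectral method cited above. Density ratios that cancel the Jacobian are standard (Hyvärinen and Morioka, 2016), and Montagna (2025) uses their Hessians. Our counting lemma is a pointwise form of the inequalities of Han and Shearer (Han, 1978; Chung et al., 1986), combined with shifted grids (Hochbaum and Maass, 1985). A gap between recovering each fixed signal and recovering all signals is familiar from analog compression (Wu and Verdú, 2010; Barański et al., 2020), where it is typically a factor of two.

## 2 Preliminaries

### 2.1 Domain generalization

There are $E$ training environments, numbered $0,\dots,E-1$. We write $P_e^{\pm}$ for the law of $X$ given $Y=\pm1$ in environment $e$, and also for its density. The learner receives $n$ independent samples from each of these laws. It returns a score $\hat s:\mathbb R^d\to\mathbb R$ and predicts $\operatorname{sgn}\hat s(X)$.

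We write $\|\cdot\|$ for Euclidean and operator norms and $\mathrm{TV}$ for total variation distance. For a polynomial or polynomial map $\psi$, $|\psi|$ is its largest absolute coefficient, $\psi^{[i]}$ is its homogeneous part of degree $i$, and $\psi^{\le i}$ is its truncation at degree $i$.

### 2.2 Baseline algorithms

The usual approach to nonlinear mixing fits one generative model to all environments, for example by maximum likelihood. Its guarantee rests on *identifiability*: all models in the class that reproduce the training distributions must have the same invariant predictor. This is our baseline.

## 3 Problem setup

Write $m=d_s$ and $d=r+m$. In environment $e$,

$$
Y\sim\mathrm{unif}\{\pm1\},\quad Z_1\mid Y\sim N(Y\mu_1,\Sigma_1),\quad Z_2\mid Y\sim N(Y\mu_2^e,\Sigma_2^e),\quad X=g^{-1}(Z_1,Z_2).
$$

The features $Z_1\in\mathbb R^r$ and $Z_2\in\mathbb R^m$ are independent given $Y$. The map $g=(g_1,g_2)$ is an unknown member of a known class $\{g_\theta:\theta\in\Theta\}$ with $\Theta\subseteq[-1,1]^p$. A test environment may give $Z_2\mid Y$ any law. The optimal invariant predictor has score

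$$
s(x)=2\mu_1^\top\Sigma_1^{-1}g_1(x).
$$

Define $\mathrm{err}(\hat s)=\mathbb E_{X\sim P_0^+}(\hat s(X)-s(X))^2$, and set

$$
T=\left\lceil \frac{2\log(2p)}{\log m}\right\rceil,\qquad J=2T+3 .
$$

**Assumption 3.1 (Smooth invertible class).** Each $g_\theta$ is a $C^{J+2}$ diffeomorphism of $\mathbb R^d$. For a known $L\ge2$ and all $\theta,\theta',x$,

$$
\|g_\theta(0)\|\le L,\qquad \|Dg_\theta(x)^{-1}\|\le L,\qquad \|D^ig_\theta(x)\|\le L\quad(1\le i\le J+2),
$$

$$
\|D^ig_\theta(x)-D^ig_{\theta'}(x)\|\le L(1+\|x\|)\,\|\theta-\theta'\|_\infty\quad(0\le i\le J).
$$

Residual networks with bounded weights and uniformly contractive $\tanh$ blocks satisfy this at any depth. If an $\ell$-layer network has weight matrices of bounded operator norm and residual branches scaled by $1/\ell$, then $L$ is polynomial in its size.

Call $N(\mu,\Sigma)$ *bounded* if $\|\mu\|\le L$ and $L^{-1}I\preceq\Sigma\preceq LI$. We describe environment $e$ by its natural parameters $\xi_e=(\nu_e,\Lambda_e)$, where $\Lambda_e=(\Sigma_2^e)^{-1}$ and $\nu_e=\Lambda_e\mu_2^e$.

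**Assumption 3.2 (Smoothed environments).** An adversary fixes $g$ and a bounded $N(\mu_1,\Sigma_1)$. Then $\xi_0,\dots,\xi_{E-1}$ are drawn independently from laws of the adversary's choice, each with a Lebesgue density. The learner does not know these laws.

This covers the covariances $\overline{\Sigma_2^e}+G_eG_e^\top$ of Chen et al. (2021), provided the means also receive a perturbation, however small. Let $\mathcal B$ be the event that all the spurious Gaussians are bounded. Our guarantees concern this event, and the data may be arbitrary outside it.

## 4 Main results

### 4.1 Iterative list shrinking algorithm

Let $\Pi(x)$ be the orthogonal projection onto $\ker Dg_2(x)$, the directions at $x$ that change only the invariant features. The algorithm estimates $\Pi$ point by point and then chooses a model that agrees with the estimate.

It uses $E=K+T+2$ environments. Environment $0$ is the *reference*, environments $1,\dots,K$ are *anchors*, and the other $T+1$ are *fresh*. Appendix A specifies each step.

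> **Algorithm 1: Iterative List Shrinking (ILS)**
>
> 1. Estimate $P_0^-$ and each $P_e^+$, each from its own samples.
> 2. To estimate $\Pi(x_0)$, do the following on several $m$-dimensional affine slices through $x_0$.
>    - Compute the Taylor polynomials of the estimated log-ratios $\log(\hat P_e^+/\hat P_0^+)$.
>    - List the degree-$J$ expansions of $g_2$ allowed by the class.
>    - For $t=1,\dots,T$, use the anchors and fresh environment $K+t$ to replace the list by a much shorter one, of degree lower by two.
>    - Select a member of the list with the last environment.
>
>    Combine the slices to obtain $\hat\Pi(x_0)$.
> 3. Among the models that fit environment $0$, choose one whose projections best agree with $\hat\Pi$. Return its invariant score.

**Theorem 4.1 (ILS upper bound).** Suppose Assumptions 3.1 and 3.2 hold and $6J^4\le\sqrt{d_s}$. With

$$
E=3T+4=O\!\left(1+\frac{\log p}{\log d_s}\right)
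$$

environments, ILS is consistent: for every compact $\Omega\subset\mathbb R^d$ and every $\varepsilon>0$,

$$
\Pr\Big[\mathcal B\text{ and }\sup_{\Omega}|\hat s-s|>\varepsilon\Big]\to0\qquad\text{as }n\to\infty .
$$

If $\mu_1\ne0$, the 0-1 risk therefore converges to that of the optimal invariant predictor in every test environment. This includes environments with flipped spurious means.

For finite samples we use Gaussian perturbations. Let $W_e=(G_e+G_e^\top)/\sqrt{2m}$, where the $G_e$ are independent $m\times m$ standard Gaussian matrices.

**Theorem 4.2 (Polynomial sample complexity).** Fix $a,\kappa\ge1$ and let $m\ge m_0(a,\kappa)$. Suppose Assumptions 3.1 and 3.2 hold with

$$
\nu_e\sim N(\bar\nu_e,\sigma^2I/m),\qquad \Lambda_e=\bar\Lambda_e+\sigma W_e,\qquad \|\bar\Lambda_e-\bar\Lambda_0\|\le\kappa\sigma ,
$$

where all perturbations are independent and $d,p,L,1/\sigma\le m^a$. Let $\mathcal B'$ be the event that $\mathcal B$ holds and

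$$
\mathbb E_{P_0^+}\big[(P_0^+/P)^{1/a}\big]\le m^a\quad\text{for all }P\in\{P_0^-,P_1^+,\dots,P_{E-1}^+\}. \tag{4.1}
$$

For every $\varepsilon\in(0,1)$, ILS with $E=O(a^2\kappa^2)$ environments and $n=(m/\varepsilon)^{C(a,\kappa)}$ samples satisfies

$$
\Pr[\mathcal B'\text{ and }\mathrm{err}(\hat s)>\varepsilon]\le\varepsilon+e^{-\Omega(m)} .
$$

Condition (4.1) is an overlap condition: certain Rényi divergences are $O(\log m)$. For example, $\mathcal B'$ has probability $1-e^{-\Omega(m)}$ if $\Sigma_1=I$, $\bar\Lambda_0=I$, $\sigma=m^{-1/2}$, $\|\mu_1\|\le1$, $\|\bar\nu_e\|\le1$ and $L\ge2$. By Cauchy–Schwarz, the logistic risk of $\hat s$ in a test environment with input law $Q$ exceeds that of $s$ by at most $\sqrt{(1+\chi^2(Q\|P_0^+))\,\mathrm{err}(\hat s)}$.

**Corollary 4.3 (Learning the latent variables).** Let $r=0$, and suppose only samples from the $P_e^+$ are observed, so that there are no labels. A variant of ILS returns $\hat g$ in the class such that

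$$
\inf_{\|B^{-1}\|\le2L^2,\ c\in\mathbb R^d}\ \mathbb E_{P_0^+}\|\hat g(X)-Bg(X)-c\|^2
$$

tends to zero in probability on $\mathcal B$ under the hypotheses of Theorem 4.1. Under the hypotheses of Theorem 4.2, this quantity obeys the bound stated there for $\mathrm{err}$, and (4.1) is not needed for $P_0^-$.

### 4.2 Identifiability still needs linearly many environments

The next result shows that no identifiability argument can give Theorem 4.1.

**Theorem 4.4 (Identifiability lower bound).** Let $\mu_1\neq0$ and $2E<d_s$, and fix a compact set of environment parameters. There is a class with $p\le d_s^3$ parameters that contains the identity, satisfies Assumption 3.1 for some $L$, and has the following property. For almost all $(\xi_e)$ in the compact set, some $g'$ in the class gives exactly the same training distributions as the identity, while the two optimal invariant classifiers disagree on a nonempty open set.

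The proof, in Appendix C, uses a measure-preserving flow, a standard source of counterexamples (Hyvärinen and Pajunen, 1999; Buchholz et al., 2023). The point here is that polynomially many parameters describe it.

For this class $T\le7$, so 25 environments suffice for ILS when $d_s$ is large. There is no contradiction, because $g'$ depends on the realized $\xi_e$. The environment complexity is constant if the network is chosen before the perturbations and at least linear if it is chosen after them.

## 5 Proof sketch for the main upper bounds

Both upper bounds follow from one quantitative lemma. Let

$$
\omega(u)=\max_e\ \sup_{\|v\|\le u}\mathrm{TV}(\xi_e,\ \xi_e+v).
$$

Let $\gamma_0$ be the largest number such that

$$
\max_{1\le e\le K}\big|z^\top(\Lambda_e-\Lambda_0)V(z)\big|\ \ge\ \gamma_0|V| \tag{5.1}
$$

for all homogeneous polynomial maps $V:\mathbb R^m\to\mathbb R^m$ of degree between $2$ and $J-2$. Both sides use the coefficient norm. Put $\gamma=\min\{\gamma_0,\sigma_{\min}(\Lambda_1-\Lambda_0)\}$ and

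$$
\delta(M)=\frac1M+\omega\Big(\frac1M\Big)+\Pr\Big[\mathcal B,\ \gamma<\frac1M\Big]+\max_P\ \Pr\Big[\mathcal B,\ P(X)<\frac{P_0^+(X)}M\Big].
$$

Here $P$ ranges over the densities in (4.1), and $X\sim P_0^+$ given the environments.

**Lemma 5.1.** Suppose Assumptions 3.1 and 3.2 hold, $6KJ^3\le\sqrt m$, and $M\ge2pdL$. There are $C=C(J,K)$ and an absolute constant $c>0$ such that ILS, run with parameter $M$ and $n\ge M^C$ samples, satisfies

$$
\mathbb E[\mathbf 1_{\mathcal B}\,\mathrm{err}(\hat s)]\le(dL)^C\,\delta(M)^c .
$$

The same holds with $\mathcal B$ replaced throughout by any sub-event determined by the $\xi_e$.

Appendix A proves the lemma, and Appendix B bounds $\delta(M)$. We describe one round here, ignoring errors.

On a slice, normalize $g_2$ so that its expansion is $\varphi(w)=w+\cdots$. Each log-ratio is a quadratic function of $\varphi$:

$$
y_e=b_e^\top\varphi+\tfrac12\varphi^\top A_e\varphi .
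$$

Suppose we have $e^H$ candidates for $\varphi$ and observe a fresh log-ratio $y$. Consider the unobserved neighboring environment whose log-ratio is $y'=y+\lambda\varphi_k^2$.

Proceed degree by degree. The coefficients of $y'$ on monomials without $w_k$ are determined by $y$ and by the lower-order terms of $\varphi_k$. So only the monomials containing $w_k$ have to be guessed. Each monomial contains at most $J$ of the $m$ variables, so for most $k$ this costs only $O(J^3H/m)$ bits. The fresh environment is independent of the list, and this lets us transfer the estimate from $y$ to one of its neighbors. A correct guess of $y'$ gives $\varphi_k$.

After changes of basis, we can guess $b_e^\top\varphi$ for every anchor in the same way. These terms were all that hid the quadratic parts of the anchors' log-ratios, and once they are subtracted, (5.1) determines the whole of $\varphi$. The new list has logarithmic size about $6KJ^3H/m\le H/\sqrt m$. After $T$ rounds it is short enough for a union bound.

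## 6 Conclusion

In the smoothed Gaussian model, deep nonlinear mixing costs only a constant number of environments. The gain comes from using the environments in sequence, and it is available even when the model is not identifiable.

Several limitations remain. ILS takes exponential time, its constants are large, and we prove nothing about gradient-based feature matching. We perturb the means as well as the covariances, and our smoothness assumption excludes ReLU networks. The polynomial sample bound needs overlap, and its environment count grows with the ratio $\kappa$ of adversarial variation to noise. We also do not know whether the dependence on $\log p/\log d_s$ is necessary.

## A Proof of Lemma 5.1

Constants $C$ depend only on $J$ and $K$ and may change from line to line. We write $\mathrm{poly}$ for a quantity bounded by $(dL)^C$. A quantity is *moderate* if it is bounded by $M^C$.

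The working precision is $\eta=M^{-C_*}$, and $u\approx v$ means $|u-v|\le M^C\eta$. The constants in "moderate" and "$\approx$" never depend on $C_*$, which is chosen large after them. All these bounds are fixed in advance, so the algorithm can use them as thresholds.

### A.1 Two elementary lemmas

**Lemma A.1.** Let $\rho>0$ and give $\mathbb R^N$ the sup norm.

(a) There is a Borel map $y\mapsto[y]$ with countable range that moves each point by at most $3(N+1)\rho$ and takes at most $N+1$ values on every ball of radius $\rho$.

(b) Let $\mathcal Y\subset\mathbb R^N$ have at most $e^H$ points, and let $h>0$. Let $I_1,\dots,I_m\subseteq[N]$, with each index in at most $J$ of these sets. There are $\mathcal Y_1,\dots,\mathcal Y_m\subseteq\mathcal Y$ such that:

- each $y\in\mathcal Y$ is missing from at most $JH/h$ of the $\mathcal Y_k$;
- for all $k$ and $u$, the set $\{y\in\mathcal Y_k:|y_i-u_i|\le\rho\text{ for all }i\notin I_k\}$ is covered by at most $(N+1)e^h$ cubes of side $3(N+1)\rho$.

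*Proof.* For $c=0,\dots,N$, cut each axis at the points $3\rho(c+(N+1)\mathbb Z)$. This gives $N+1$ grids. A real number is within $\rho$ of at most one point of $3\rho\mathbb Z$. Hence each $y$ has a first grid $c(y)$ in which all $N$ coordinates are farther than $\rho$ from the cuts. Let $[y]$ be the center of its cell in that grid. If $|y_i-u_i|\le\rho$, then $y_i$ and $u_i$ lie in the same interval of grid $c(y)$. This proves (a).

For (b), let $\pi_c$ be the uniform law on the cells of grid $c$ that meet $\mathcal Y$, viewed as integer vectors. If $y$ lies in cell $(n_1,\dots,n_N)$ of grid $c(y)$, put

$$
\mathrm{cost}_i(y)=-\log\pi_{c(y)}(n_i\mid n_1,\dots,n_{i-1}).
$$

These costs are nonnegative and sum to at most $H$. Let $\mathcal Y_k=\{y:\sum_{i\in I_k}\mathrm{cost}_i(y)\le h\}$. Since $\sum_k\sum_{i\in I_k}\mathrm{cost}_i(y)\le JH$, the first property holds.

Now fix $k$, $u$ and $c$, and generate a cell one coordinate at a time. For $i\notin I_k$, take the interval containing $u_i$. For $i\in I_k$, sample from $\pi_c$ given the earlier coordinates, stopping if they have probability zero. If $y$ belongs to the set in question and $c(y)=c$, its cell is produced with probability at least $e^{-h}$. So there are at most $e^h$ such cells for each $c$. ∎

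**Lemma A.2.** Let $\Omega$ be a Borel set of parameters and let $v\ne0$.

(a) If $\Omega$ has at most one point in each progression $\xi+\mathbb Zv$, then $\Pr[\xi_e\in\Omega]\le\omega(\|v\|)$.

(b) If $\{t:\xi+tv\in\Omega\}$ has measure at most $\varepsilon$ for each $\xi$, then $\Pr[\xi_e\in\Omega]\le\varepsilon+\omega(\|v\|)$.

*Proof.* For (a), let $U=\bigcup_{i\ge0}(\Omega+iv)$. Then $\Pr[\xi_e\in\Omega]=\Pr[\xi_e\in U]-\Pr[\xi_e\in U+v]\le\omega(\|v\|)$. For (b), average $\Pr[\xi_e\in\Omega]\le\Pr[\xi_e+tv\in\Omega]+\omega(\|v\|)$ over $t\in[0,1]$. ∎

### A.2 Decoding on one slice

A *slice* is a pair $x_0\in\mathbb R^d$, $S\in\mathbb R^{d\times m}$. Put $R=Dg_2(x_0)S$. The slice is *regular* if $\|x_0\|\le M$, $\|S\|\le2M$ and $\|R^{-1}\|\le2M$. A *chart* is a polynomial map of $\mathbb R^m$ of the form $w+(\text{higher-order terms})$.

On a regular slice, let $\varphi$ be the degree-$J$ Taylor polynomial at $w=0$ of

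$$
R^{-1}\big(g_2(x_0+Sw)-g_2(x_0)\big).
$$

It is a moderate chart. Let $y_e$ be the degree-$J$ Taylor polynomial of $\log(P_e^+/P_0^+)(x_0+Sw)$, without its constant term. The Jacobian and the density of $Z_1$ cancel in the ratio, so

$$
y_e=\big(b_e^\top\varphi+\tfrac12\varphi^\top A_e\varphi\big)^{\le J}, \tag{A.1}
$$

where

$$
A_e=R^\top(\Lambda_0-\Lambda_e)R,\qquad b_e=R^\top\big(\nu_e-\nu_0+(\Lambda_0-\Lambda_e)g_2(x_0)\big).
$$

Call $q_e=y_e^{\le2}$ the *design* of environment $e$. For a fixed slice and fixed $\xi_0$, the map $\xi_e\mapsto q_e$ is an affine bijection whose inverse has a moderate Lipschitz constant.

Given a chart $\psi$ and a design $q=b^\top w+q^{[2]}$, define a symmetric matrix $A$ by $\frac12w^\top Aw=q^{[2]}-b^\top\psi^{[2]}$, and put

$$
F(\psi,q)=b^\top\psi+\tfrac12\psi^\top A\psi .
$$

Then $y_e=F(\varphi,q_e)^{\le J}$. For $j\ge2$, $F(\psi,q)^{\le j}$ depends on $\psi$ only through $\psi^{\le j}$. The map $F$ has a moderate Lipschitz constant on moderate arguments, and

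$$
F(\psi,\ q+\lambda w_k^2)=F(\psi,q)+\lambda\psi_k^2 . \tag{A.2}
$$

**Lemma A.3.** There is a decoder that takes a slice and polynomials $\hat y_1,\dots,\hat y_{E-1}$, returns estimates of $\varphi^{[2]}$ and $A_1$, and has the following property. Fix a regular slice and $\xi_0$, and suppose the pairs $(\xi_e,\hat y_e)$, $e\ge1$, are independent. Let $\mathcal G$ be the event that $\mathcal B$ holds, $\gamma\ge1/M$, and $|\hat y_e-y_e|\le\eta$ for all $e$. Then

$$
\Pr[\mathcal G\text{ and an estimate has error greater than }\eta^{1/5}]\le Cm\big(1/M+\omega(1/M)\big).
$$

*Proof.* When the decoder *guesses* a quantity, it branches over all possibilities, and the new list collects the outputs of the branches. A branch is discarded if it violates one of the bounds that hold for correct guesses on $\mathcal G$.

**The initial list.** Take an $\eta$-net of $\Theta$ with at most $(3/\eta)^p$ points. List the charts of the net points whose matrix $R$ has an inverse of norm at most $4M$. By Assumption 3.1, some listed chart is $\approx\varphi$. Put $H_0=p\log(3/\eta)$.

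**One round.** Let $\mathcal L$ be a list of at most $e^H$ moderate charts of degree $j$, where $5\le j\le J$. Condition on the anchors and the earlier fresh environments, which determine $\mathcal L$. Let $\varphi^\circ\in\mathcal L$ be closest to $\varphi^{\le j}$, and suppose $\varphi^\circ\approx\varphi^{\le j}$. Write $\xi,y,q$ for the parameters, log-ratio and design of the next fresh environment.

*Step 1: most coordinates are cheap.* Round designs by Lemma A.1(a), with radius equal to the accuracy of the observed design. For each rounded design $[q']$ and each degree $i=3,\dots,j$, apply Lemma A.1(b) with

$$
\mathcal Y=\{F(\psi,[q'])^{[i]}:\psi\in\mathcal L\},\qquad I_k=\{\text{monomials divisible by }w_k\},\qquad h=\frac{3J^2H}m .
$$

Use the radius $\rho_i=M^{C_i}\eta$, where each $C_i$ is large in terms of the preceding constants. These sets can be computed from $\mathcal L$ and $[q']$.

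Call $k$ *cheap at $q'$* if $F(\varphi^\circ,[q'])^{[i]}\in\mathcal Y_k$ for all $i=3,\dots,j$. At every design, at most $J\cdot JH/h=m/3$ coordinates are not cheap.

*Step 2: a cheap coordinate stays cheap at a neighboring design.* Let $\mathcal Q$ be a ball of moderate radius that contains $q$ on $\mathcal G$. Choose $\tau=M^{-C}$ so that adding $\tau w_k^2$ to the design translates $\xi$ by a vector of norm at most $1/M$.

Call $q'\in\mathcal Q$ *isolated for $k$* if $q'$ is the only point of $\mathcal Q\cap(q'+\tau\mathbb Zw_k^2)$ at which $k$ is cheap. The set of isolated designs is fixed by our conditioning, and it meets each progression at most once. By Lemma A.2(a), except with probability $m\,\omega(1/M)$, the design $q$ is isolated for no $k$. Then for every $k$ that is cheap at $q$, there is a moderate $\lambda\in\tau\mathbb Z\setminus\{0\}$ such that $k$ is cheap at $q'=q+\lambda w_k^2$.

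*Step 3: guessing one coordinate.* The decoder guesses such $k$ and $\lambda$. It then knows $q'$ to within the rounding radius, and guesses $[q']$. The number of possibilities so far is moderate. By (A.2), the polynomial $y'=F(\varphi^\circ,[q'])$ satisfies

$$
y'^{[i]}\approx y^{[i]}+2\lambda w_k\varphi_k^{[i-1]}+\lambda\sum_{l=2}^{i-2}\varphi_k^{[l]}\varphi_k^{[i-l]},\qquad 3\le i\le j. \tag{A.3}
$$

Suppose $\varphi_k^{\le i-2}$ is known up to $\approx$. This holds for $i=3$, because $\varphi_k^{[1]}=w_k$. The middle term of (A.3) is supported on $I_k$, so (A.3) gives all coefficients of $y'^{[i]}$ outside $I_k$ to within $\rho_i$. Since $k$ is cheap at $q'$, Lemma A.1(b) lets the decoder guess $y'^{[i]}$ up to $\approx$ among $M^Ce^h$ possibilities. Solving (A.3) for the middle term and using $|\lambda|\ge\tau$ gives $\varphi_k^{[i-1]}$ up to $\approx$.

By induction, $\varphi_k^{\le j-1}$ is obtained with at most $M^Ce^{Jh}$ branches.

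*Step 4: guessing the anchor directions.* For an anchor $e$, let $\hat b_e\approx b_e$ be the coefficient vector of $\hat y_e^{[1]}$. Put $\beta=M^{-C}\hat b_e$, with $C$ so large that $\sqrt m\|\beta\|\le1/2$. Let $U=I+\mathbf 1\beta^\top$, where $\mathbf 1$ is the all-ones vector. Then $\|U\|,\|U^{-1}\|\le2$.

Replacing $S$ by $SU^{-1}$ replaces $\varphi$ by $U\varphi(U^{-1}w)$ and $y$ by $y(U^{-1}w)$. The decoder can apply the same changes to its list and its observations. Steps 1–3 then hold in the new basis, with other constants. The $k$-th coordinate of the new chart is $(\varphi_k+\beta^\top\varphi)(U^{-1}w)$.

In each of the two bases, at most $m/3$ coordinates are not cheap at the true design. Hence some $k$ is cheap in both. Guessing that coordinate in both bases and subtracting gives $\beta^\top\varphi^{\le j-1}$, and so $b_e^\top\varphi^{\le j-1}$, up to $\approx$. Doing this for all anchors uses at most $M^Ce^{2KJh}$ branches. The exceptional probability from Step 2 totals at most $(K+1)m\,\omega(1/M)$.

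*Step 5: solving for the chart.* The degree-two part of (A.1) is $b_e^\top\varphi^{[2]}+\frac12w^\top A_ew$. So each anchor matrix $A_e$ is now known up to $\approx$. For $i=2,\dots,j-2$, the part of degree $i+1$ gives

$$
w^\top A_e\varphi^{[i]}=y_e^{[i+1]}-b_e^\top\varphi^{[i+1]}-\frac12\sum_{l=2}^{i-1}(\varphi^{[l]})^\top A_e\varphi^{[i+1-l]},\qquad e=1,\dots,K .
$$

By induction on $i$, the right side is known up to $\approx$. To see that this linear system is stable, put $z=Rw$ and $\tilde V(z)=RV(R^{-1}z)$. Then $w^\top A_eV(w)=z^\top(\Lambda_0-\Lambda_e)\tilde V(z)$. By (5.1) and $\gamma\ge1/M$, the map $V\mapsto(w^\top A_eV)_{e\le K}$ has least singular value at least $M^{-C}$. For large $C_*$ the same holds for the estimated matrices. Least squares therefore gives $\varphi^{[i]}$ up to $\approx$.

The new list thus contains a chart $\approx\varphi^{\le j-2}$. Its logarithmic size is at most

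$$
2KJh+C\log M=\frac{6KJ^3}{m}H+C\log M\le\frac H{\sqrt m}+C\log M .
$$

**The final test.** After $T$ rounds the charts have degree $J-2T=3$. Since $m^{T/2}\ge2p$, the list has logarithmic size at most $\frac12\log(3/\eta)+C\log M$. So it has at most $M^C\eta^{-1/2}$ members.

Let $y,q$ now belong to the last environment. Return any listed $\psi$ with $F(\psi,\hat y^{\le2})^{[3]}\approx\hat y^{[3]}$. On $\mathcal G$, a chart $\approx\varphi^{\le3}$ passes this test, and every passing chart satisfies

$$
\big|F(\psi,q)^{[3]}-F(\varphi,q)^{[3]}\big|\le M^C\eta . \tag{A.4}
$$

Fix $k$, and consider a listed $\psi$ with $|\psi_k^{[2]}-\varphi_k^{[2]}|>\eta^{1/4}$. By (A.2), replacing $q$ by $q+t\tau w_k^2$ changes the difference in (A.4) by $2t\tau w_k(\psi_k^{[2]}-\varphi_k^{[2]})$. So on each such line, (A.4) holds for a set of $t$ of measure at most $M^C\eta^{3/4}$. The union over all these $\psi$ has measure at most $M^C\eta^{1/4}\le1/M$.

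The list is independent of the last environment. By Lemma A.2(b) and a union bound over $k$, no such $\psi$ passes, except with probability $m(1/M+\omega(1/M))$. The returned $\psi^{[2]}$ then has error at most $\eta^{1/4}$. The degree-two part of (A.1) gives $A_1$ with error at most $M^C\eta^{1/4}\le\eta^{1/5}$. ∎

### A.3 From samples to the invariant directions

Let $\mathcal D$ be the set of densities $N(g_\theta(x);\mu,\Sigma)\,|\det Dg_\theta(x)|$, where $N(\mu,\Sigma)$ is a product of two bounded Gaussians. Assumption 3.1 has three direct consequences for $P\in\mathcal D$:

- $\mathbb E_P\|X\|^8\le\mathrm{poly}$;
- $\|D^i\log P(x)\|\le\mathrm{poly}\cdot(1+\|x\|)$ for $1\le i\le J+1$;
- $\log P(x)$ is Lipschitz in $(\theta,\mu,\Sigma)$ with constant $\mathrm{poly}\cdot(1+\|x\|^2)$.

By Pinsker's inequality, $\mathcal D$ has an $\alpha$-net in total variation of logarithmic size at most $C(p+d^2)\log(dL/\alpha)$.

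We use the minimum distance estimate (Devroye and Lugosi, 2001, Chapters 6–7). Given $n$ samples from $P$ and a finite set $\mathcal N$ of densities, it returns $\hat P\in\mathcal N$ such that, with probability at least $1-1/M$,

$$
\mathrm{TV}(\hat P,P)\le3\min_{P'\in\mathcal N}\mathrm{TV}(P',P)+C\sqrt{\log(M|\mathcal N|)/n}.
$$

Thus any accuracy $\alpha=M^{-C'}$ is reached with $n$ polynomial in $M$. We choose $C'$ large after $C_*$, and estimate each density separately.

We will also use the following fact. If $\mathrm{TV}(P,P')\le\alpha$ and $0<u\le1$, then

$$
P\big(|\log(P'/P)|>u\big)\le4\alpha/u . \tag{A.5}
$$

Indeed, on this event $|P'/P-1|\ge u/2$, and $\mathbb E_P|P'/P-1|\le2\alpha$.

**Lemma A.4.** There is a projection-valued estimate $\hat\Pi$ such that, for an independent point $x_0\sim P_0^+$,

$$
\mathbb E\big[\mathbf 1_{\mathcal B}\,\|\hat\Pi(x_0)-\Pi(x_0)\|\big]\le\mathrm{poly}\cdot\delta(M).
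$$

*Proof.* We discard several events, whose intersections with $\mathcal B$ have total probability at most $\mathrm{poly}\cdot\delta(M)$. First discard the events that $\gamma<1/M$, that $\|x_0\|>M$, or that some density estimate has error greater than $\alpha$.

*Taylor coefficients.* Let $\ell_e=\log(\hat P_e^+/P_e^+)$ and $\rho=\alpha^{1/(2J+2)}$. By (A.5),

$$
P_0^+\big(|\ell_e|>\rho^{J+1}\big)\le4M\sqrt\alpha+P_0^+\big(P_e^+<P_0^+/M\big).
$$

Let $\mathcal U_J=\{u\in\mathbb Z_{\ge0}^d:\sum_iu_i\le J\}$, which has at most $(d+1)^J$ points. Since $\mathbb E\|\nabla\log P_0^+(x_0)\|\le\mathrm{poly}$, the law of $x_0+\rho u$ is within $\mathrm{poly}\cdot\rho$ of $P_0^+$ in total variation. By a union bound we may assume that $|\ell_e(x_0+\rho u)|\le\rho^{J+1}$ for all $e$ and all $u\in\mathcal U_J$.

By Taylor's theorem, the degree-$J$ Taylor polynomial of $u\mapsto\ell_e(x_0+\rho u)$ is then at most $M^C\rho^{J+1}$ in absolute value on $\mathcal U_J$. Newton's interpolation formula bounds its coefficients by $M^C\rho^{J+1}$. Hence all derivatives of $\ell_e$ at $x_0$ of order at most $J$ are bounded by $M^C\rho$. For small enough $\alpha$, the Taylor polynomials $\hat y_e$ of $\log(\hat P_e^+/\hat P_0^+)$ satisfy $|\hat y_e-y_e|\le\eta$ on every regular slice through $x_0$.

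*Slices.* Draw $S$ with independent standard Gaussian entries. The singular values of $Dg_2(x_0)$ are at least $1/L$. An $m\times m$ standard Gaussian matrix $G$ satisfies $\Pr[\|G^{-1}\|\ge t]\le2.35\sqrt m/t$ (Sankar et al., 2006). So, except with probability $\mathrm{poly}/M$, we have $\|S\|\le M$ and $\|(Dg_2(x_0)S)^{-1}\|\le M$.

For $u\in\mathcal U_2$, let $S_u$ be $S$ with $M^{-3}u$ added to its first column. All these slices are regular. Given $x_0$, $S$, $\xi_0$ and the samples of environment $0$, the pairs $(\xi_e,\hat y_e)$ are independent. By Lemma A.3 and a union bound, we may assume that the decoder succeeds on every $S_u$.

*The projection.* Put $\mathbf A=Dg_2(x_0)^\top(\Lambda_0-\Lambda_1)Dg_2(x_0)$. On the slice $S_u$ we have $A_1=S_u^\top\mathbf AS_u$. Its $(1,1)$ entry is a quadratic polynomial in $u$ with leading part $M^{-6}u^\top\mathbf Au$. Interpolation on $\mathcal U_2$ therefore gives a symmetric estimate of $\mathbf A$ with error at most $M^C\eta^{1/5}$.

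The kernel of $\mathbf A$ is $\ker Dg_2(x_0)$, and its other eigenvalues have absolute value at least $1/(ML^2)$. Let $\hat\Pi(x_0)$ project onto the $r$ eigenvectors of the estimate with the smallest absolute eigenvalues. By the Davis–Kahan theorem, $\|\hat\Pi(x_0)-\Pi(x_0)\|\le M^C\eta^{1/5}\le1/M$. On the discarded events this norm is at most $1$. ∎

### A.4 From the invariant directions to the predictor

A *model* consists of a member of the class together with bounded invariant and spurious Gaussians.

**Lemma A.5.** Let two models have class-conditional laws $P^\pm$ and $P'^\pm$, projections $\Pi$ and $\Pi'$, and invariant scores $s$ and $s'$. Suppose $\mathrm{TV}(P^\pm,P'^\pm)\le2M^{-3}$, and put

$$
\zeta=1/M+P^+(P^-<P^+/M)+\mathbb E_{P^+}\|\Pi-\Pi'\| .
$$

Then $\mathbb E_{P^+}(s-s')^2\le\mathrm{poly}\cdot\zeta^c$ for an absolute constant $c\in(0,1]$.

*Proof.* Write $\simeq$ for equality up to $\mathrm{poly}\cdot\zeta^c$, measured in $L^2(P^+)$ for functions. We have $\log(P^+/P^-)=s+t$, where $t=2\nu^\top g_2$ and $\nu$ is the spurious natural parameter. Likewise $\log(P'^+/P'^-)=s'+t'$.

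These four scores are bounded by $\mathrm{poly}\cdot(1+\|x\|)$. By Cauchy–Schwarz, their means and covariances under $P^+$ and under $P'^+$ agree up to $\simeq$.

Apply (A.5) to both labels with $u=1/M$, and use $P^+\le MP^-$ outside the event in the definition of $\zeta$. This gives $|s+t-s'-t'|\le2/M$ outside a set of $P^+$-measure $C\zeta$. Hence

$$
\Delta:=s-s'\simeq t'-t .
$$

The derivative of $g^{-1}$ in $z_1$ has norm at most $L$, and its range is that of $\Pi$. Since $\Pi'\nabla t'=0$,

$$
\|\nabla_{z_1}(t'\circ g^{-1})\|\le L\,\|(\Pi-\Pi')\nabla t'\|\le\mathrm{poly}\cdot\|\Pi-\Pi'\| .
$$

Apply the Gaussian Poincaré inequality $\operatorname{Var}f(Z_1)\le\|\Sigma_1\|\,\mathbb E\|\nabla f(Z_1)\|^2$ for each value of $Z_2$. It gives $t'\simeq\mathbb E[t'\mid Z_2]$. So $\Delta$ agrees, up to $\simeq$, with a function of $Z_2$. As $s$ is independent of $Z_2$ under $P^+$, we obtain $\operatorname{Cov}(s,\Delta)\simeq0$.

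The same argument in the second model gives $\operatorname{Cov}(s',\Delta)\simeq0$ under $P'^+$, and hence under $P^+$. Subtracting and adding the two relations yields

$$
\operatorname{Var}\Delta\simeq0,\qquad\operatorname{Var}s\simeq\operatorname{Var}s' .
$$

Finally, $\mathbb E_{P^+}s=2\mu_1^\top\Sigma_1^{-1}\mu_1=\frac12\operatorname{Var}_{P^+}s$, and the same identity holds for $s'$ under $P'^+$. Thus $\mathbb E\Delta\simeq0$ as well. ∎

*Proof of Lemma 5.1.* Among the models with $\mathrm{TV}(P'^\pm,\hat P_0^\pm)\le M^{-3}$, choose one that minimizes $\mathbb E_{\hat P_0^+}\|\Pi'-\hat\Pi\|$ to within $1/M$. If there is none, choose any model. The objective and constraints are continuous in the parameters, so the choice can be made measurably from a countable dense set.

We may take $\alpha\le M^{-3}/2$. When the density estimates succeed, the true model satisfies the constraints strictly, and the triangle inequality gives

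$$
\mathbb E_{P_0^+}\|\Pi'-\Pi\|\le2\,\mathbb E_{P_0^+}\|\hat\Pi-\Pi\|+C/M .
$$

Now apply Lemma A.5, Jensen's inequality and Lemma A.4. The density estimates fail with probability at most $C/M$, and on $\mathcal B$ we always have $\mathrm{err}\le\mathrm{poly}$. The argument is unchanged for a sub-event of $\mathcal B$. ∎

## B Proofs of Theorems 4.1 and 4.2 and Corollary 4.3

### B.1 Proof of Theorem 4.1

Take $K=J-1$, so that $E=3T+4$. We first show that $\gamma>0$ almost surely.

Consider the matrices $\Lambda_e-\Lambda_0=\operatorname{diag}(1^{e-1},\dots,m^{e-1})$. Let $V$ be homogeneous of degree $i\le J-2$, and let $V_{k,u}$ be the coefficient of $z^u$ in $V_k$. The coefficient of $z^u$ in $z^\top(\Lambda_e-\Lambda_0)V(z)$ is

$$
\sum_{k:\,u_k>0}k^{e-1}\,V_{k,\,u-\mathbf e_k}.
$$

For each $u$, this is a Vandermonde system of $K$ equations in at most $i+1\le K$ unknowns. So the linear map in (5.1) is injective for these matrices. Some maximal minor of that map is therefore a nonzero polynomial in the differences $\Lambda_e-\Lambda_0$. These have a joint density, so $\gamma_0>0$ almost surely. Also $\det(\Lambda_1-\Lambda_0)\ne0$ almost surely.

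Translation is continuous in $L^1$, so $\omega(1/M)\to0$. All densities $P_e^\pm$ are positive. Hence $\delta(M)\to0$. Lemma 5.1 with $M=\lfloor n^{1/C}\rfloor$ gives $\mathbb E[\mathbf 1_{\mathcal B}\,\mathrm{err}(\hat s)]\to0$.

The functions $\hat s-s$ have a common Lipschitz constant. On $\mathcal B$, the density $P_0^+$ has a uniform positive lower bound on each compact set. So convergence of $\mathrm{err}$ implies uniform convergence on compact sets. ∎

### B.2 Proof of Theorem 4.2

**Lemma B.1.** In the setting of Theorem 4.2, let $K=\lceil C_0J^2\kappa^2\rceil$ for a large absolute constant $C_0$. Then $\gamma_0\ge\sigma m^{-C(J)}$ with probability $1-e^{-\Omega(m)}$.

*Proof.* Constants in this proof are absolute. Identify a homogeneous map $V$ of degree $i$ with a tensor in $(\mathbb R^m)^{\otimes(i+1)}$ that is symmetric in its last $i$ factors. The polynomial $z^\top AV(z)$ corresponds to the tensor $\mathcal C_AV$, obtained by applying $A$ to the first factor and then symmetrizing. Let $\mathsf F$ exchange the first two factors. For symmetric $A$ and $B$,

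$$
(i+1)\langle\mathcal C_BV,\mathcal C_AV\rangle=\langle V,\Psi(B,A)V\rangle,\qquad\Psi(B,A)=BA\otimes I+i\,(B\otimes A)\mathsf F,
$$

where $\Psi$ acts on the first two factors.

With $\iota=\sum_k\mathbf e_k\otimes\mathbf e_k$, we have $\mathbb EW_e^2=\frac{m+1}mI$ and $\mathbb E(W_e\otimes W_e)\mathsf F=(\iota\iota^\top+I)/m$. Thus $\mathbb E\Psi(W_e,W_e)\succeq I$.

Let $B_1,\dots,B_K$ be fixed symmetric matrices and put $b^2=\sum_e\|B_e\|^2$. We claim that the operator norms of $\sum_eW_eB_e$ and $\sum_eW_e\otimes B_e$ are at most $Cb$ in $L^{2m}$.

For the first matrix, its bilinear form at a fixed pair of unit vectors is Gaussian with variance at most $2b^2/m$. A union bound over two $1/4$-nets of size $9^m$ gives the claim.

For the second, we use a moment comparison as in Haagerup and Thorbjørnsen (1999). Wick's formula shows that $\mathbb E\operatorname{tr}(W_{e_1}\cdots W_{e_{2m}})\ge0$. Also $|\operatorname{tr}(B_{e_1}\cdots B_{e_{2m}})|\le m\prod_l\|B_{e_l}\|$. Therefore

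$$
\mathbb E\operatorname{tr}\Big(\sum_eW_e\otimes B_e\Big)^{2m}\le m\,\mathbb E\operatorname{tr}\Big(\sum_e\|B_e\|W_e\Big)^{2m}\le m^2(Cb)^{2m},
$$

which proves the claim. It follows that $\sum_e\Psi(W_e,B_e)$ and $\sum_e\Psi(B_e,W_e)$ have norm at most $CJb$ in $L^{2m}$.

Let $W_e'$ be independent copies and put $W_e^\pm=(W_e\pm W_e')/\sqrt2$. The $W_e^\pm$ are again independent copies, and

$$
\Psi(W_e,W_e)-\Psi(W_e',W_e')=\Psi(W_e^+,W_e^-)+\Psi(W_e^-,W_e^+).
$$

By Jensen's inequality and the claim, $\sum_e\big(\Psi(W_e,W_e)-\mathbb E\Psi(W_e,W_e)\big)$ has norm at most $CJ\sqrt K$ in $L^{2m}$.

With probability $1-e^{-\Omega(m)}$, we have $\|W_e\|\le3$ for $e=0,\dots,K$. Condition on such a $W_0$. Then $(\Lambda_e-\Lambda_0)/\sigma=B_e+W_e$ with fixed $B_e$ of norm at most $\kappa+3$. By Markov's inequality, with probability $1-e^{-\Omega(m)}$,

$$
(i+1)\sum_e\langle\mathcal C_{W_e}V,\mathcal C_{B_e+W_e}V\rangle\ge\big(K-CJ\kappa\sqrt K\big)\|V\|_F^2\ge\tfrac K2\|V\|_F^2
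$$

for all $V$ and all $i\le J-2$. Since $\|\mathcal C_{W_e}\|\le3$, some $e$ satisfies $\|\mathcal C_{B_e+W_e}V\|_F\ge\|V\|_F/(6J)$. The Frobenius and coefficient norms differ by a factor of at most $m^{C(J)}$. ∎

*Proof of Theorem 4.2.* We have $J=O(a)$. With $K$ as in Lemma B.1, $E=O(a^2\kappa^2)$, and $6KJ^3\le\sqrt m$ for large $m$. Apply Lemma 5.1 to the intersection of $\mathcal B'$ with the event of Lemma B.1. For $M\ge m^{C(a,\kappa)}$, we have $\gamma_0\ge1/M$ on this intersection. The remaining contributions to $\delta(M)$ are bounded as follows.

- The perturbations are Gaussian, so $\omega(u)\le C\sqrt m\,u/\sigma$.
- Lemma A.2(b) in the direction $(0,M^{-1/2}I)$ gives $\Pr[\sigma_{\min}(\Lambda_1-\Lambda_0)<1/M]\le2mM^{-1/2}+\omega(\sqrt{m/M})$.
- By (4.1) and Markov's inequality, the overlap term is at most $m^aM^{-1/a}$.

Thus $\delta(M)\le m^{C(a,\kappa)}M^{-1/(2a)}$. Take $M$ to be a large enough power of $m/\varepsilon$ that the bound of Lemma 5.1 is at most $\varepsilon^2$. Markov's inequality finishes the proof. ∎

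### B.3 Proof of Corollary 4.3

Here $g=g_2$. Use the single slice $S=I$. Then $\varphi^{[2]}(w)=\frac12\Gamma(x_0)[w,w]$, where $\Gamma=(Dg)^{-1}D^2g$ has norm at most $L^2$.

Lemma A.3 and the first part of the proof of Lemma A.4 give an estimate $\hat\Gamma$, which we set to zero wherever its norm exceeds $2L^2$. It satisfies $\mathbb E[\mathbf 1_{\mathcal B}\|\hat\Gamma(x_0)-\Gamma(x_0)\|]\le\mathrm{poly}\cdot\delta(M)$. The density $P_0^-$ is not used.

Choose $\hat g$ in the class, with corresponding field $\Gamma'$, to minimize $\mathbb E_{\hat P_0^+}\|\Gamma'-\hat\Gamma\|$ to within $1/M$. By the triangle inequality, $\zeta=\mathbb E_{P_0^+}\|\Gamma'-\Gamma\|$ satisfies $\mathbb E[\mathbf 1_{\mathcal B}\,\zeta]\le\mathrm{poly}\cdot\delta(M)$.

For $f=\hat g\circ g^{-1}$, the chain rule gives

$$
D^2f[Dg\,w,\ Dg\,w]=D\hat g\,(\Gamma'-\Gamma)[w,w].
$$

Hence $\mathbb E\|D^2f(Z)\|^2\le\mathrm{poly}\cdot\zeta$. Put $B=\mathbb E\,Df(Z)$. Two applications of the Gaussian Poincaré inequality give

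$$
\mathbb E\|Df(Z)-B\|^2\le\mathrm{poly}\cdot\zeta,\qquad\inf_c\mathbb E\|f(Z)-BZ-c\|^2\le\mathrm{poly}\cdot\zeta .
$$

Since $\|(Df)^{-1}\|\le L^2$ everywhere, the first bound implies $\|B^{-1}\|\le2L^2$ unless $\zeta\ge1/\mathrm{poly}$. In that case the second bound holds trivially with $B=I$. So the conclusion of Lemma 5.1 holds for the error in Corollary 4.3, and the bounds on $\delta(M)$ above apply. ∎

## C Proof of Theorem 4.4

Let $\ell_1,\dots,\ell_{2E}$ be the log-densities of $Z=(Z_1,Z_2)$ for the $2E$ environment–label pairs. When $g$ is the identity, $s$ is a nonzero linear function of $z_1$. Let $I$ consist of one invariant coordinate on which $s$ depends and the first $2E+1$ spurious coordinates.

Put $z^*=(0,\mathbf e_1)$. Fix a smooth, compactly supported function $\chi$ that equals spurious coordinate number $2E+1$ near $z^*$. Define a vector field $V_\xi$ by requiring, for all smooth $u$,

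$$
V_\xi\cdot\nabla u=\det\frac{\partial(u,\chi,\ell_1,\dots,\ell_{2E})}{\partial z_I}.
$$

This field is smooth and compactly supported. It is divergence-free, because the rows of the cofactor matrix of a Jacobian are divergence-free. It also satisfies $V_\xi\cdot\nabla\ell_i=0$ for each $i$. Its flow $f_{\xi,t}$ therefore preserves volume and every $\ell_i$, and so preserves all $2E$ distributions.

Take the class $\{f_{\xi,t}\}$ with $|t|\le1$ and $\xi$ in the given compact set, rescaling the parameters into $[-1,1]$. It has $1+E\big(m+m(m+1)/2\big)\le m^3$ parameters. The maps are jointly smooth in $(\xi,t,z)$ and equal the identity outside a fixed compact set, so Assumption 3.1 holds for some $L$.

For environments $\xi$, the choice $g'=f_{\xi,t}$ gives the same training distributions as the identity. Its invariant score is $s\circ f_{\xi,t}$.

Expand the determinant along the rows of $s$ and $\chi$. This shows that $V_\xi\cdot\nabla s(z^*)$ is a nonzero multiple of the determinant whose rows are the first $2E$ coordinates of the vectors $\pm\nu_e-\Lambda_e\mathbf e_1$. These $2E$ vectors can be prescribed freely as $(\nu_e,\Lambda_e)$ range over vectors and symmetric matrices. So the determinant is a nonzero polynomial in $\xi$, and it is nonzero for almost every $\xi$.

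For such $\xi$ and small $t\ne0$, we have $s(f_{\xi,t}(z^*))\ne0$. Hence $s\circ f_{\xi,t}$ has constant sign near $z^*$. But $s(z^*)=0$, and $s$ takes both signs in every neighborhood of $z^*$. The two classifiers therefore disagree on a nonempty open set. ∎
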